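# The feasible limit points of augmented Lagrangian and external penalty methods: sharp conditions for equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andreani, Haeser, Mito, Ramos and Secchin characterized the feasible limit points of the safeguarded augmented Lagrangian method, and conjectured that they are those of the classical external penalty method. We prove the conjecture when the constraint gradients are locally Lipschitz, and we disprove it under every weaker concave modulus of continuity. We also let the safeguards grow like the power $\beta\geqslant 0$ of the penalty parameter. The two methods then have the same feasible limit points for all semialgebraic constraints with $\alpha$-Hölder gradients if, and only if, $\alpha(1-2\beta)\geqslant 1/2$. For polynomial constraints the exact condition is $\beta\leqslant 1/4$. In the positive cases, each of these points is the limit of a whole run under any rule for updating the multipliers, with suitably chosen approximate solutions of the subproblems, and AL-regularity is the weakest constraint qualification that makes them KKT points.

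**Keywords:** Nonlinear optimization, Augmented Lagrangian methods, Penalty methods, Sequential optimality conditions.

**AMS subject classifications:** 90C46, 90C30, 65K05

## 1 Introduction

We consider the nonlinear program

$$\text{minimize } f(x)\quad\text{subject to}\quad h(x)=0,\ \ g(x)\leqslant 0, \tag{NLP}$$

with continuously differentiable data $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$.

Without a constraint qualification, a method for (NLP) may converge to a feasible point that violates the Karush-Kuhn-Tucker (KKT) conditions. A complete global convergence theory should say exactly which points can occur. For the safeguarded augmented Lagrangian method ALGENCAN [1, 8], such a theory was given by Andreani, Haeser, Mito, Ramos and Secchin [2]. They identified its feasible limit points with the points satisfying a sequential condition called AL-AKKT [2, Theorem 1]. They also proved that local minimizers satisfy this condition for every choice of the safeguarded multipliers [2, Theorem 2], and that a property called AL-regularity is the weakest constraint qualification under which it implies KKT [2, Theorem 6].

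The AL-AKKT condition involves an unspecified bounded sequence of safeguarded multipliers. Setting this sequence to zero gives the classical external penalty method. In [2, Section 3.2] it is shown that both methods reach every local minimizer and every KKT point, and it is conjectured that all their feasible limit points coincide. The difficulty is that a change in the safeguarded multiplier must be compensated by moving the iterate. This perturbs the constraint gradients, which are multiplied by a possibly unbounded dual sequence.

Later work extended the approach of [2] to second-order conditions [3]. For locally Lipschitz constraint gradients, the error bound condition was identified as the weakest constraint qualification giving bounded dual sequences [4]; see [12] for composite objectives. Bounded dual sequences lead to KKT points, where the conjecture was already known. As far as we know, the general case has remained open.

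A related question concerns safeguards that grow with the penalty parameter $\rho$, a possibility discussed in [2, Section 3.3]. The elastically safeguarded method of Birgin, De Marchi and Mehlitz [7] lets them grow like $\rho^\beta$, for any $\beta\in(0,1/2)$. Its feasible limit points are approximate KKT points [7, Theorem 3.8], and hence KKT points under the cone-continuity property [5], which is more demanding than AL-regularity. One would like to know for which $\beta$ the full theory of [2] survives. We answer both questions.

### 1.1 Contributions of this article

- We prove the conjecture of [2] for constraints with locally Lipschitz gradients. For semialgebraic or, more generally, definable constraints with $\alpha$-Hölder gradients, we prove it even with safeguards of order $\rho^\beta$, provided that $\alpha(1-2\beta)\geqslant 1/2$ (Theorem 1). No constraint qualification is used.
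- Under the same hypotheses, we show that every multiplier rule admits a run converging to any given feasible limit point (Theorem 1). This extends [2, Theorem 2] from local minimizers to all AL-AKKT points. It also shows that AL-regularity is the weakest constraint qualification for each rule separately (Corollary 1).
- We disprove the conjecture in the continuously differentiable setting in which it was posed. Lipschitz continuity cannot be replaced by any weaker concave modulus, and for semialgebraic constraints the exponent $1/2$ cannot be lowered (Theorem 2).
- We show that the restrictions on $\beta$ are exact. In particular, for each $\beta>1/4$ there is a polynomial problem on which the method can converge to an AL-regular point that is not KKT (Theorem 3).

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $[\cdot]_+$ for the componentwise positive part. Let $c\doteq(h,g)$, and let $\nabla c(x)$ be the matrix whose columns are the constraint gradients. Multipliers $y=(\lambda,\mu)$ belong to the cone $\mathcal Y\doteq\mathbb R^m\times\mathbb R^p_+$, and $\Pi(\lambda,\mu)\doteq(\lambda,[\mu]_+)$ is the projection onto $\mathcal Y$. The infeasibility measure is

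$$\Phi(x)\doteq\tfrac12\|\Pi(c(x))\|^2=\tfrac12\|h(x)\|^2+\tfrac12\|[g(x)]_+\|^2 .$$

For $\alpha\in(0,1]$, a map is $C^{1,\alpha}$ if its derivative is locally Hölder continuous with exponent $\alpha$.

## 2 The augmented Lagrangian algorithm with growing safeguards

For $\rho>0$ and $\bar y=(\bar\lambda,\bar\mu)\in\mathcal Y$, define

$$Y(x,\rho,\bar y)\doteq\Pi(\bar y+\rho c(x)),\qquad G(x,\rho,\bar y)\doteq\nabla c(x)\,Y(x,\rho,\bar y).$$

The Powell-Hestenes-Rockafellar augmented Lagrangian and its gradient are

$$L_{\rho,\bar y}(x)\doteq f(x)+\frac1{2\rho}\|Y(x,\rho,\bar y)\|^2,\qquad \nabla L_{\rho,\bar y}(x)=\nabla f(x)+G(x,\rho,\bar y).$$

Note that $G(x,\rho,0)=\rho\nabla\Phi(x)$. Progress towards feasibility and complementarity is measured by

$$V(x,\rho,\bar y)\doteq\frac{Y(x,\rho,\bar y)-\bar y}{\rho}=\Big(h(x),\ \max\{g(x),-\bar\mu/\rho\}\Big),$$

which satisfies

$$\|V(x,\rho,\bar y)\|\geqslant\|\Pi(c(x))\|. \tag{1}$$

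Fix an exponent $\beta\geqslant0$.

---

**Algorithm 1** ALGENCAN($\beta$)

**Input:** $\tau\in(0,1)$, $\gamma>1$, $\rho_1>0$, $M\geqslant0$, and positive tolerances $\varepsilon_k\to0$.

For $k=1,2,\dots$:

**Step 1** *(Safeguarding):* Choose $\bar y^k\in\mathcal Y$ with $\|\bar y^k\|\leqslant M\rho_k^\beta$.

**Step 2** *(Subproblem):* Find $x^k$ with $\|\nabla L_{\rho_k,\bar y^k}(x^k)\|\leqslant\varepsilon_k$. Put $y^k\doteq Y(x^k,\rho_k,\bar y^k)$ and $V^k\doteq V(x^k,\rho_k,\bar y^k)$.

**Step 3** *(Penalty test):* If $k=1$ or $\|V^k\|_\infty\leqslant\tau\|V^{k-1}\|_\infty$, keep $\rho_{k+1}\doteq\rho_k$. Otherwise choose $\rho_{k+1}\geqslant\gamma\rho_k$.

---

For $\beta=0$ this is the algorithm of [2]. For $0<\beta<1/2$ it includes the elastic method [7, Algorithm 2.2] with nonnegative safeguards for the inequalities.

As in [2], an *instance* is a choice of the input together with a run of the algorithm. A *limit point of the method* is an accumulation point of $\{x^k\}$ in some instance. Since $\rho_k\geqslant\rho_1$, an instance for one exponent is also an instance for any larger exponent, after adjusting $M$. In every instance, either $\rho_k\to\infty$, or $\rho_k$ is eventually constant and $V^k\to0$.

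A *multiplier rule* prescribes an admissible $\bar y^k$ as a function of $\rho_k$ and of the earlier triples $(x^i,\rho_i,\bar y^i)$, $i<k$. The usual one is the *projected rule*: given a box $\mathcal B\subset\mathcal Y$, take $\bar y^{k}$ to be the projection of $y^{k-1}$ onto $\rho_k^\beta\mathcal B$ for $k\geqslant2$.

The classical external penalty method, CLASSICAL-EP, uses $\bar y^k=0$ and $\rho_{k+1}\geqslant\gamma\rho_k$ at every iteration. At a feasible point $x^*$, consider the cones

$$K(x^*)\doteq\{\nabla c(x^*)y\mid y\in\mathcal Y,\ y^Tc(x^*)=0\},$$

$$P(x^*)\doteq\{w\mid \rho_k\nabla\Phi(x^k)\to w\ \text{ for some } x^k\to x^*,\ \rho_k\to\infty\}.$$

The point $x^*$ is KKT exactly when $-\nabla f(x^*)\in K(x^*)$. Passing to subsequences shows that it is a limit point of CLASSICAL-EP exactly when $-\nabla f(x^*)\in P(x^*)$.

**Definition 1** ([2, Definition 3])**.** *A feasible point $x^*$ is* AL-regular *if $P(x^*)\subset K(x^*)$.*

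## 3 Equivalence with the classical external penalty method

We say that $c$ is *definable near* $x^*$ if its restriction to an open ball $U$ centered at $x^*$ is definable in an o-minimal expansion of the real field. Semialgebraic maps and real analytic maps have this property. We use the following facts from [10].

- Sets and functions obtained from definable ones by first-order formulas are definable. This includes derivatives and infima.
- *Monotonicity.* The domain of a definable real function on an open interval splits into finitely many points and open intervals, and the function is $C^1$ and monotone on each of these intervals.
- *Curve selection.* Every point in the closure of a definable set $S$ is the limit, as $\theta\downarrow0$, of a definable curve $(0,\theta_0)\to S$.

Our positive results hold at a feasible point $x^*$ under either of two hypotheses:

**(A)** $c$ is $C^{1,1}$ near $x^*$, and $\beta=0$.

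**(B)** $c$ is definable and $C^{1,\alpha}$ near $x^*$, and $\alpha(1-2\beta)\geqslant1/2$.

Both imply $\beta\leqslant1/4$. Neither imposes any further condition on $f$.

### 3.1 Changing the safeguarded multiplier

Our main tool compensates a change of $\bar y$ by a small change of $x$. Its proof passes from an approximate minimizer to a nearby approximately stationary point, in the manner of Ekeland [11] and Borwein and Preiss [9]. An iterate need not approximately minimize the augmented Lagrangian, so we apply this idea to a Bregman distance instead.

**Lemma 1.** *Let $x\in\mathbb R^n$, $\rho,\delta>0$ and $\bar y,\bar y'\in\mathcal Y$, and put $y\doteq Y(x,\rho,\bar y)$. There is $x'$ with $\|x'-x\|\leqslant\delta$ such that*

$$\|G(x',\rho,\bar y')-G(x,\rho,\bar y)\|\leqslant\frac{\|\bar y'-\bar y\|^2}{\rho\,\delta}+\|y\|\,\|\nabla c(x')-\nabla c(x)\|. \tag{2}$$

*Proof.* If $\bar y'=\bar y$, take $x'=x$. Otherwise let $\kappa\doteq\|\bar y'-\bar y\|^2/(\rho\delta^2)>0$.

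The function $\psi\doteq\frac12\|\Pi(\cdot)\|^2$ is convex, and its gradient $\Pi$ is 1-Lipschitz. With $q_0\doteq\bar y+\rho c(x)$ we have $\nabla\psi(q_0)=y$. Hence

$$D(q)\doteq\psi(q)-\psi(q_0)-y^T(q-q_0)\quad\text{satisfies}\quad 0\leqslant D(q)\leqslant\tfrac12\|q-q_0\|^2 .$$

It follows that

$$F(\xi)\doteq\frac1\rho D\big(\bar y'+\rho c(\xi)\big)+\frac\kappa2\|\xi-x\|^2$$

is coercive. Let $x'$ be a global minimizer of $F$. Then

$$\frac\kappa2\|x'-x\|^2\leqslant F(x')\leqslant F(x)\leqslant\frac{\|\bar y'-\bar y\|^2}{2\rho}=\frac{\kappa\delta^2}2,$$

so $\|x'-x\|\leqslant\delta$. The equation $\nabla F(x')=0$ reads

$$G(x',\rho,\bar y')=\nabla c(x')y-\kappa(x'-x).$$

Subtracting $G(x,\rho,\bar y)=\nabla c(x)y$ gives (2). □

**Remark 1.** If $y\in\mathcal Y$ and $y^Tc(x^*)=0$ at a feasible $x^*$, then $Y(x^*,\rho,y)=y$ for every $\rho$. Apply Lemma 1 with $x=x^*$, $\bar y=y$, $\bar y'=0$ and $\delta=\rho^{-1/2}$, and let $\rho\to\infty$. This gives

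$$K(x^*)\subset P(x^*) \tag{3}$$

for all $C^1$ constraints, which is [2, Theorem 4].

### 3.2 The growth of the dual sequence

To use (2) we need a bound on $\|y\|$. For bounded safeguards, bounds of the following kind come from Łojasiewicz-type inequalities [6, 13]. We argue directly along a curve, in order to allow growing safeguards.

**Lemma 2.** *Let $c$ be definable near the feasible point $x^*$. Suppose that $x^k\to x^*$, $\rho_k\to\infty$, $\bar y^k/\sqrt{\rho_k}\to0$, and that $\{G(x^k,\rho_k,\bar y^k)\}$ is bounded. Then $Y(x^k,\rho_k,\bar y^k)/\sqrt{\rho_k}\to0$.*

*Proof.* Suppose not. Then there are $\epsilon,C>0$ such that, along a subsequence, $\|Y(x^k,\rho_k,\bar y^k)\|\geqslant\epsilon\sqrt{\rho_k}$ and $\|G(x^k,\rho_k,\bar y^k)\|\leqslant C$. Let $S$ be the definable set of all $(x,q,\sigma)\in U\times\mathbb R^{m+p}\times(0,\infty)$ with

$$\|\Pi(c(x)+\sigma q)\|\geqslant\epsilon\sigma,\qquad\|\nabla c(x)\,\Pi(c(x)+\sigma q)\|\leqslant C\sigma^2 .$$

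For large $k$ in the subsequence, $S$ contains $(x^k,\bar y^k/\sqrt{\rho_k},1/\sqrt{\rho_k})$. So there is a definable curve $(x(\theta),q(\theta),\sigma(\theta))\in S$ that tends to $(x^*,0,0)$ as $\theta\downarrow0$.

Put $s\doteq\sigma q$. After shortening the curve, we may assume that it is $C^1$, that $\sigma$ is nondecreasing, and that every coordinate of $x$ and of $s$ is monotone. The function $r\doteq\|\Pi(c(x)+s)\|$ is positive, and it tends to $0$ as $\theta\downarrow0$ because $x^*$ is feasible. Differentiating $r^2/2=\psi(c(x)+s)$ gives

$$r\,r'\leqslant C\sigma^2\|x'\|+r\|s'\|.$$

Since $r\geqslant\epsilon\sigma$, we obtain $r'\leqslant(C/\epsilon)\,\sigma\|x'\|_1+\|s'\|_1$. Integrating over $(0,\theta)$ and using the monotonicity properties,

$$\epsilon\,\sigma(\theta)\leqslant r(\theta)\leqslant\sigma(\theta)\Big(\frac C\epsilon\|x(\theta)-x^*\|_1+\|q(\theta)\|_1\Big).$$

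The term in parentheses tends to zero as $\theta\downarrow0$, a contradiction. □

### 3.3 The feasible limit points do not depend on the multipliers

Together, the two lemmas let us replace the safeguarded multipliers by arbitrary admissible ones, with a uniform error.

**Proposition 1.** *Assume (A) or (B) at the feasible point $x^*$. Let $\tilde x^j\to x^*$, $\varrho_j\to\infty$ and $\tilde y^j\in\mathcal Y$ satisfy $\|\tilde y^j\|=O(\varrho_j^\beta)$ and $G(\tilde x^j,\varrho_j,\tilde y^j)\to w$. For each $M\geqslant0$ there are positive numbers $e_j\to0$ such that the open set*

$$X_j(\bar y)\doteq\{x\mid\|x-x^*\|<e_j,\ \ \|G(x,\varrho_j,\bar y)-w\|<e_j\}$$

*is nonempty for every $j$ and every $\bar y$ in $\mathcal B_j\doteq\{\bar y\in\mathcal Y\mid\|\bar y\|\leqslant M\varrho_j^\beta\}$.*

*Proof.* In case (A), put $\alpha=1$. Let $y^j\doteq Y(\tilde x^j,\varrho_j,\tilde y^j)$ and $s_j\doteq\varrho_j^{2\beta-1}$, so that $s_j\to0$. We claim that $\|y^j\|s_j^\alpha\to0$. Under (A),

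$$\|y^j\|s_j=\|\Pi(c(\tilde x^j)+\tilde y^j/\varrho_j)\|\to\|\Pi(c(x^*))\|=0 .$$

Under (B), we have $s_j^\alpha\leqslant\varrho_j^{-1/2}$ for large $j$, and Lemma 2 applies because $\beta<1/2$. This proves the claim.

Choose positive $N_j\to\infty$ so slowly that $\delta_j\doteq N_js_j$ satisfies $\delta_j\to0$ and $\|y^j\|\delta_j^\alpha\to0$. There is a constant $C$ such that $\|\bar y-\tilde y^j\|^2\leqslant C\varrho_j^{2\beta}$ for all $j$ and all $\bar y\in\mathcal B_j$. For such $\bar y$, Lemma 1 provides $x$ with $\|x-\tilde x^j\|\leqslant\delta_j$ and

$$\|G(x,\varrho_j,\bar y)-G(\tilde x^j,\varrho_j,\tilde y^j)\|\leqslant\frac C{N_j}+\|y^j\|\max_{\|\xi-\tilde x^j\|\leqslant\delta_j}\|\nabla c(\xi)-\nabla c(\tilde x^j)\| .$$

The right-hand side is finite and independent of $\bar y$. It tends to zero, since its last term is $O(\|y^j\|\delta_j^\alpha)$. The triangle inequality now gives the numbers $e_j$. □

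We can now prove our main result.

**Theorem 1.** *Let $x^*$ be a feasible point of (NLP) at which (A) or (B) holds. The following statements are equivalent.*

*(a) $x^*$ is a limit point of ALGENCAN($\beta$).*

*(b) $x^*$ is a limit point of CLASSICAL-EP, that is, $-\nabla f(x^*)\in P(x^*)$.*

*(c) For all $\tau,\gamma,\rho_1,M$ and every multiplier rule, there are tolerances $\varepsilon_k\to0$ and a run of ALGENCAN($\beta$) with these data whose whole sequence $\{x^k\}$ converges to $x^*$.*

*Under (B), the run in (c) can be chosen with $\rho_{k+1}\in\{\rho_k,\gamma\rho_k\}$ for all $k$.*

*Proof.* Put $w\doteq-\nabla f(x^*)$. Clearly (c) implies (a).

*(a) implies (b).* Take an instance with a subsequence converging to $x^*$. If $\rho_k\to\infty$, Proposition 1 applies to this subsequence. Choosing a point of $X_j(0)$ for each $j$ shows that $w\in P(x^*)$.

Otherwise $\rho_k=\rho$ for all large $k$, the sequence $\{\bar y^k\}$ is bounded, and $y^k-\bar y^k=\rho_kV^k\to0$. Along a further subsequence, $\bar y^k$ and $y^k$ have a common limit $y^*$. It satisfies $y^*=\Pi(y^*+\rho c(x^*))$ and $\nabla c(x^*)y^*=w$. The first identity gives $y^{*T}c(x^*)=0$. Hence $w\in K(x^*)$, and (3) yields (b).

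*(b) implies (c), when $w=0$.* Here we adapt the proof of [2, Theorem 2]. Let the rule supply $\bar y^k$, take $\rho_{k+1}=\gamma\rho_k$ whenever the test fails, and let $x^k$ be a global minimizer of

$$\frac1{2\rho_k}\|Y(x,\rho_k,\bar y^k)\|^2+\frac12\|x-x^*\|^2 .$$

Feasibility of $x^*$ gives $\|Y(x^*,\rho_k,\bar y^k)\|\leqslant\|\bar y^k\|$. Therefore

$$\|x^k-x^*\|^2\leqslant\frac{\|\bar y^k\|^2-\|y^k\|^2}{\rho_k},\qquad G(x^k,\rho_k,\bar y^k)=x^*-x^k .$$

If $\rho_k\to\infty$, the quotient is at most $M^2\rho_k^{2\beta-1}\to0$. Otherwise $\{\bar y^k\}$ is bounded and $y^k-\bar y^k\to0$, so the quotient again tends to zero. Thus $x^k\to x^*$ and $\nabla L_{\rho_k,\bar y^k}(x^k)\to0$. The tolerances

$$\varepsilon_k\doteq\|\nabla L_{\rho_k,\bar y^k}(x^k)\|+1/k \tag{4}$$

make this a run of the algorithm.

*(b) implies (c), when $w\neq0$.* By (b), there are $\tilde x^j\to x^*$ and $\varrho_j\to\infty$ with $\varrho_j\nabla\Phi(\tilde x^j)\to w$. After passing to a subsequence and inserting a first term, we may assume that $\varrho_1=\rho_1$ and $\varrho_{j+1}\geqslant\gamma\varrho_j$.

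Under (B) we may even take $\varrho_j=\gamma^{j-1}\rho_1$. Indeed, the definable function

$$\rho\mapsto\inf_{x\in U}\big(\|x-x^*\|+\|\rho\nabla\Phi(x)-w\|\big)$$

is eventually monotone and has lower limit zero at infinity, so it tends to zero.

Apply Proposition 1 with $\tilde y^j=0$. We shall use $\varrho_1,\varrho_2,\dots$ as the successive penalty values, and we must prevent the run from staying at one of them forever.

Fix $j$ with $e_j<\|w\|$. We claim that there is $\kappa_j>0$ such that

$$\text{for every }\bar y\in\mathcal B_j\text{, some }x\in X_j(\bar y)\text{ satisfies }\|V(x,\varrho_j,\bar y)\|\geqslant\kappa_j. \tag{5}$$

Suppose that $V(\cdot,\varrho_j,\bar y)$ vanishes on the nonempty open set $X_j(\bar y)$. Then $Y(\cdot,\varrho_j,\bar y)$ is constant there, so $G=\nabla_x\|Y\|^2/(2\varrho_j)$ vanishes there. This contradicts $\|G-w\|<e_j<\|w\|$. Hence $V(x,\varrho_j,\bar y)\neq0$ for some $x\in X_j(\bar y)$. By continuity, for all $\bar y'$ near $\bar y$ the same $x$ belongs to $X_j(\bar y')$ and satisfies $\|V(x,\varrho_j,\bar y')\|\geqslant\frac12\|V(x,\varrho_j,\bar y)\|$. Finitely many such neighborhoods cover the compact set $\mathcal B_j$, which proves (5).

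Since $w\neq0$, we have $\nabla\Phi(\tilde x^j)\ne0$ for large $j$, so an infeasible point $\hat x$ exists. Now construct the run. When $\rho_k=\varrho_j$, let the rule supply $\bar y^k\in\mathcal B_j$. Choose $x^k$ by (5) if $e_j<\|w\|$, and put $x^k\doteq\hat x$ for the finitely many other values of $j$. If the test fails, put $\rho_{k+1}\doteq\varrho_{j+1}$.

By (1) and (5), $\|V^k\|$ stays away from zero as long as $j$ is fixed. So the test eventually fails at each penalty value, and $j\to\infty$ as $k\to\infty$. The definition of $X_j$ gives $x^k\to x^*$ and $G(x^k,\rho_k,\bar y^k)\to w$. The tolerances (4) complete the construction. □

With $\beta=0$, Theorem 1 proves the conjecture of [2] for $C^{1,1}$ constraints, in particular for all twice continuously differentiable ones, and for definable $C^{1,1/2}$ constraints. Like [2, Theorem 1], statement (c) asserts that a run exists. The tolerances and the approximate solutions of the subproblems are chosen in the proof.

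**Corollary 1.** *Assume (A) or (B) at the feasible point $x^*$. If $x^*$ is AL-regular and is a limit point of ALGENCAN($\beta$), then it is a KKT point. If $x^*$ is not AL-regular, there is a linear objective for which $x^*$ is not KKT, although every multiplier rule admits a run converging to it.*

*Proof.* The first assertion follows from the implication from (a) to (b). For the second, take $w\in P(x^*)\setminus K(x^*)$ and $f(x)=-w^Tx$, and use the implication from (b) to (c). □

## 4 About the smoothness of the constraints

In this section $\beta=0$. We first record how to turn a sequence into a run, by repeating iterates as in the proof of [2, Theorem 1].

**Lemma 3.** *Let $\beta\geqslant0$. Let $x^j\to x^*$ be infeasible points, and let $\varrho_j\to\infty$ and $\bar y^j\in\mathcal Y$ satisfy $\|\bar y^j\|\leqslant M\varrho_j^\beta$ and $G(x^j,\varrho_j,\bar y^j)\to w$. For $f(x)=-w^Tx$, some instance of ALGENCAN($\beta$) uses only these triples and converges to $x^*$.*

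*Proof.* Pass to a subsequence with $\varrho_{j+1}\geqslant\gamma\varrho_j$. Use each triple until the test fails, and then move to the next. By (1) we have $V(x^j,\varrho_j,\bar y^j)\neq0$, so the test fails no later than at the second use. Take the tolerances (4). □

**Theorem 2.** *In each of the following cases there is a problem in $\mathbb R^3$, with a linear objective and two equality constraints, on which an instance of ALGENCAN(0) converges to a feasible point that is not a limit point of CLASSICAL-EP.*

*(a) The constraints are semialgebraic and $C^{1,\alpha}$, for any given $\alpha\in(0,1/2)$. Here the instance uses the projected rule and exact stationary points of the subproblems.*

*(b) The constraints are $C^1$ and satisfy $\|\nabla c(x)-\nabla c(x')\|=O(\omega(\|x-x'\|))$ on bounded sets. Here $\omega:\mathbb R_+\to\mathbb R_+$ is any given concave nondecreasing function with $\omega(0)=0$ and $\omega(d)/d\to\infty$ as $d\downarrow0$.*

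Both parts rest on the same mechanism. Write $x=(t,v,u)$ and take $h_1=v$. We choose $h_2$ so that it depends on $u$ only in a thin region where $|v|$ is very small. A penalty gradient with a nonzero $u$-component then has a limited $v$-component, whereas $\bar\lambda_1$ can add any $v$-component.

### 4.1 Semialgebraic constraints

For integers $a,\ell\geqslant2$ and $\nu\in\{0,1\}$, define the semialgebraic function

$$Q(t,v,u)\doteq\begin{cases}t^{a-1}u\left[1-\dfrac{u^2+(v-\nu t^{\ell-1})^2}{t^{2\ell}}\right]_+^3&\text{if }t>0,\\[2mm]0&\text{if }t\leqslant0,\end{cases} \tag{6}$$

and the region $\mathcal D\doteq\{t>0,\ u^2+(v-\nu t^{\ell-1})^2<t^{2\ell}\}$.

**Lemma 4.** *The function $Q$ is $C^{1,\alpha}$ whenever $\alpha\in(0,1]$ and $\alpha\ell\leqslant a-1$. Both $Q$ and $\nabla Q$ vanish outside $\mathcal D$. For $0<t\leqslant1$,*

$$Q=O(t^{a-1+\ell}),\qquad\nabla Q=O(t^{a-1}). \tag{7}$$

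*At the points $(t,\nu t^{\ell-1},0)$ with $t>0$, we have $Q=0$ and $\nabla Q=(0,0,t^{a-1})$.*

*Proof.* For $t>0$, write

$$Q=t^{a-1+\ell}\,\xi_2\,[1-\xi_1^2-\xi_2^2]_+^3,\qquad\xi_1\doteq vt^{-\ell}-\nu t^{-1},\quad\xi_2\doteq ut^{-\ell}.$$

This function is $C^2$ on $\{t>0\}$. On $\mathcal D\cap\{t\leqslant1\}$, the first derivatives of $\xi_1,\xi_2$ are $O(t^{-\ell})$ and the second derivatives are $O(t^{-2\ell})$, because $\ell\geqslant2$. This gives (7) and $\nabla^2Q=O(t^{a-1-\ell})$. In particular $Q$ is $C^1$ on $\mathbb R^3$, with zero gradient on $\{t=0\}$.

Take two points at distance $d$ whose first coordinates satisfy $t'\leqslant t$ and $0<t\leqslant1$. If $d\geqslant t^\ell/2$, their gradients differ by $O(t^{a-1})$. If $d<t^\ell/2$, the segment joining them has first coordinate in $[t/2,t]$, so the difference is $O(t^{a-1}d/t^\ell)$. In both cases it is $O(t^{a-1}(d/t^\ell)^\alpha)=O(d^\alpha)$. The remaining assertions follow directly from (6). □

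*Proof of Theorem 2(a).* Choose $a\geqslant2$ with $\alpha(2a-1)\leqslant a-1$, and take $\ell=2a-1$ and $\nu=0$. Consider

$$\text{minimize }-at-5v-u\quad\text{subject to}\quad v=0,\quad t^a+Q(t,v,u)=0 .$$

The origin is feasible, and $\partial_u\Phi=0$ outside $\mathcal D$. In $\mathcal D$, as $t\to0$,

$$|v|<t^\ell,\qquad h_2=(1+o(1))t^a,\qquad\partial_tQ=O(t^{a-2+\ell}),\qquad|\partial_vQ|\leqslant6|\xi_1\xi_2|\,t^{a-1}\leqslant3t^{a-1}.$$

The third estimate uses $\partial_t\xi_i=-\ell\xi_i/t$. Consequently, in $\mathcal D$,

$$\partial_t\Phi=(a+o(1))t^\ell,\qquad|\partial_v\Phi|\leqslant(4+o(1))t^\ell .$$

So every $w\in P(0)$ with $w_3\neq0$ satisfies $a|w_2|\leqslant4w_1$. The vector $-\nabla f(0)=(a,5,1)$ violates this inequality. Hence the origin is not a limit point of CLASSICAL-EP.

Now use the projected rule with $\mathcal B=[-N,N]^2$, where $N\geqslant5$, starting from $\bar y^1=(5,0)$. Given $\bar\lambda^k_1=5$ and $\bar\lambda^k_2\in[0,N]$, let $x^k\doteq(t_k,0,0)$, where $t_k>0$ solves

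$$(\bar\lambda_2^k+\rho_kt_k^a)\,t_k^{a-1}=1 .$$

Then $G(x^k,\rho_k,\bar y^k)=(a,5,1)$, so $x^k$ is an exact stationary point of the subproblem. Since $h(x^k)=(0,t_k^a)$, the rule again gives $\bar\lambda_1^{k+1}=5$ and $\bar\lambda_2^{k+1}\in[0,N]$.

If $\{\rho_k\}$ were bounded, $\|V^k\|=t_k^a$ would stay away from zero, which is impossible. Thus $\rho_k\to\infty$ and $t_k\leqslant\rho_k^{-1/(2a-1)}\to0$. □

### 4.2 General constraints

Without definability, the slope of a constraint can be arbitrarily small compared with its value. The following construction exploits this, and it will be used again in Section 5.

For $j\geqslant1$, let $t_j\doteq4^{-j}$ and $I_j\doteq[t_j/2,3t_j/2]$. Given numbers $0<\eta_j\leqslant t_j/8$, define

$$\pi(t)\doteq\inf_j\{\eta_j+\operatorname{dist}(t,I_j)\},\qquad H(t)\doteq\int_0^t\pi(s)\,ds,\qquad H_j\doteq H(t_j).$$

The function $\pi$ is nonnegative and 1-Lipschitz, with $\pi(0)=0$. It equals $\eta_j$ on $I_j$, since every other interval is at distance at least $t_j/8$ from $I_j$. On the gap $[3t_j/8,t_j/2]$, it is at least the distance to the nearer endpoint. Therefore, whatever the numbers $\eta_j$ are,

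$$(t_j/16)^2\leqslant H_j\leqslant t_j^2/2 . \tag{8}$$

On $\mathbb R^3$, let $\chi(\xi)\doteq\frac14\xi_3[1-\|\xi\|^2]_+^3$. This $C^2$ function vanishes outside the unit ball and has $\chi(0)=0$ and $\nabla\chi(0)=(0,0,\frac14)$. In the unit ball,

$$|\chi|\leqslant\tfrac14,\qquad\|\nabla\chi(\xi)\|\leqslant\tfrac14(1-\|\xi\|^2)^2(1+5\|\xi\|^2)\leqslant\tfrac12 .$$

Given radii $0<\delta_j\leqslant\eta_j$ and centers $o^j=(t_j,v_j,0)\to0$, put

$$W(x)\doteq\sum_j\eta_j\delta_j\,\chi\Big(\frac{x-o^j}{\delta_j}\Big),\qquad h_1\doteq v,\qquad h_2\doteq H(t)+W(t,v,u). \tag{9}$$

The closed balls $\mathcal D_j$ with center $o^j$ and radius $\delta_j$ are disjoint, and $t\in I_j$ on $\mathcal D_j$. The series and its differentiated series converge uniformly, so $W$ is $C^1$. Also $h(0)=0$. Any two points lie in at most two of the balls, so there is a constant $C$, depending only on $\chi$, with

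$$\|\nabla W(x)-\nabla W(x')\|\leqslant C\sup_j\ \eta_j\min\{1,\|x-x'\|/\delta_j\}. \tag{10}$$

Finally,

$$h_2(o^j)=H_j,\qquad\nabla h_2(o^j)=\eta_j\,(1,0,\tfrac14). \tag{11}$$

*Proof of Theorem 2(b).* Choose $\eta_j$ so small that $\omega(d)/d\geqslant(16/t_j)^2$ for $0<d\leqslant\eta_j$. Take $v_j=0$ and $\delta_j=\eta_jH_j$.

By (8), $\omega(\delta_j)\geqslant\eta_j$. Concavity and monotonicity give $\omega(d)\geqslant\omega(\delta_j)\min\{1,d/\delta_j\}$, so the right-hand side of (10) is at most $C\omega(\|x-x'\|)$. Moreover $\pi$ is Lipschitz, and $d=O(\omega(d))$ on bounded intervals. Hence the constraints (9) have the required regularity.

Outside the balls $\mathcal D_j$ we have $\partial_u\Phi=0$. On $\mathcal D_j$,

$$|v|\leqslant\delta_j,\qquad|h_2-H_j|\leqslant2\eta_j\delta_j=o(H_j),\qquad\partial_th_2\geqslant\eta_j/2,\qquad|\partial_vh_2|\leqslant\eta_j/2 .$$

Thus $\partial_t\Phi\geqslant(\frac12+o(1))\delta_j$ and $|\partial_v\Phi|\leqslant(\frac32+o(1))\delta_j$ on $\mathcal D_j$, as $j\to\infty$. Every $w\in P(0)$ with $w_3\neq0$ therefore satisfies $|w_2|\leqslant3w_1$. In particular, $(1,4,\frac14)\notin P(0)$.

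On the other hand, (11) gives $G(o^j,1/\delta_j,(4,0))=(1,4,\frac14)$ for all $j$. The points $o^j$ are infeasible, so Lemma 3 finishes the proof. □

## 5 Tightest growth of the safeguards for convergence to KKT points

For $\beta=0$, AL-regular limit points are KKT points for all $C^1$ constraints [2, Corollary 3]. For $\beta>0$, even this conclusion can fail as soon as (B) is dropped.

**Theorem 3.** *Let $\beta>0$. In each of the following cases there is a problem in $\mathbb R^4$, with a linear objective, on which an instance of ALGENCAN($\beta$) converges to a feasible AL-regular point that is not KKT. In particular, this point is not a limit point of CLASSICAL-EP.*

*(a) The constraints are $C^{1,1}$. Here one can also require $\|\bar y^k\|\leqslant r(\rho_k)$, for any given positive function $r$ with $r(\rho)\to\infty$ as $\rho\to\infty$.*

*(b) The constraints are semialgebraic and $C^{1,\alpha}$, for any given $\alpha\in(0,1]$ with $\alpha(1-2\beta)<1/2$.*

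*(c) The constraints are polynomial, and $\beta>1/4$. If $\beta\leqslant3/10$, the instance uses the projected rule and $\rho_{k+1}\in\{\rho_k,\gamma\rho_k\}$, with arbitrary $\tau$, $\gamma$ and $\rho_1$.*

Write $x=(t,v,u,z)$. In all three cases we obtain AL-regularity by appending the four inequalities

$$\pm t-z^2\leqslant0,\qquad\pm v-z^2\leqslant0. \tag{12}$$

**Lemma 5.** *Consider constraints that hold at the origin of $\mathbb R^4$ and whose infeasibility measure is a sum $\Phi_0(t,v)+\Phi_1(x)$ of $C^1$ functions. Suppose that*

$$t\,\partial_t\Phi_0\geqslant0,\qquad v\,\partial_v\Phi_0\geqslant0,\qquad\|\nabla\Phi_1\|=o(\|\nabla\Phi_0\|)\ \text{ as }x\to0 .$$

*After appending (12), we have $P(0)=K(0)=\mathbb R^2\times\{(0,0)\}$.*

*Proof.* Put $A\doteq[|t|-z^2]_+$ and $B\doteq[|v|-z^2]_+$. The new infeasibility measure is $\Phi=\Psi+\Phi_1$, where $\Psi\doteq\Phi_0+\frac12(A^2+B^2)$. The sign conditions give

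$$|\partial_t\Psi|=|\partial_t\Phi_0|+A,\qquad|\partial_v\Psi|=|\partial_v\Phi_0|+B .$$

Also $\partial_u\Psi=0$ and $|\partial_z\Psi|=2|z|(A+B)$. Hence, as $x\to0$,

$$\nabla\Phi=(\partial_t\Psi,\partial_v\Psi,0,0)+o\big(|\partial_t\Psi|+|\partial_v\Psi|\big),$$

and so $P(0)\subset\mathbb R^2\times\{(0,0)\}$. The constraints (12) are active at the origin, and their gradients there positively span this subspace. It is therefore contained in $K(0)$, and (3) gives the equalities. □

By Lemmas 3 and 5, it suffices to find constraints satisfying the hypotheses of Lemma 5, together with admissible triples at infeasible points tending to the origin, along which $G$ converges to a vector with nonzero third coordinate.

*Proof of Theorem 3(a).* Replacing $r(\rho)$ by $\min\{r(\rho),\rho^\beta\}$, we may assume that $r(\rho)\leqslant\rho^\beta$. In the construction of Section 4.2, choose $\eta_j$ so small that $r(\rho)\geqslant512/t_j^2$ for all $\rho\geqslant1/\eta_j$. Take $\delta_j=\eta_j$ and $v_j=2\eta_j$, and use the constraints (9) and (12). They are $C^{1,1}$ by (10).

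Put $\Phi_0\doteq\frac12(v^2+H(t)^2)$ and $\Phi_1\doteq HW+\frac12W^2$. The sign conditions of Lemma 5 hold. The gradient

$$\nabla\Phi_1=(H+W)\nabla W+W\,\nabla H$$

vanishes when $(t,v,u)$ is outside the balls $\mathcal D_j$. On $\mathcal D_j$ it is $o(\eta_j)$, while $\partial_v\Phi_0=v\geqslant\eta_j$. So Lemma 5 applies.

Let $x^j\doteq(t_j,2\eta_j,0,\sqrt{t_j})$ and $\varrho_j\doteq1/(\eta_jH_j)$. Put $\bar\lambda^j_1\doteq-2/H_j$, with all other safeguarded multipliers equal to zero. By (8), $\|\bar y^j\|\leqslant512/t_j^2\leqslant r(\varrho_j)$. The point $x^j$ is infeasible, it satisfies (12), and $\bar\lambda_1^j+\varrho_jh_1(x^j)=0$. Thus (11) gives $G(x^j,\varrho_j,\bar y^j)=(1,0,\frac14,0)$. □

*Proof of Theorem 3(b).* If $\beta\geqslant1/2$, replace it by $1/3$, which still satisfies $\alpha(1-2\beta)<1/2$. So assume $0<\beta<1/2$. For a large integer $a$, put

$$b\doteq\lfloor\beta(2a-1)\rfloor-1,\qquad\ell\doteq2a-1-2b .$$

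As $a\to\infty$, we have $\ell/(2a)\to1-2\beta$. We can therefore fix $a\geqslant2$ with $b\geqslant1$, $\ell\geqslant2$ and $\alpha\ell\leqslant a-1$. Take $Q$ from (6) with $\nu=1$, and use (12) together with the equality constraints

$$h_1\doteq t^bv,\qquad h_2\doteq t^a+Q(t,v,u).$$

These constraints are semialgebraic, and they are $C^{1,\alpha}$ by Lemma 4.

Put $\Phi_0\doteq\frac12(t^{2b}v^2+t^{2a})$ and $\Phi_1\doteq t^aQ+\frac12Q^2$. The sign conditions hold, and $\nabla\Phi_1=0$ outside $\mathcal D$. In $\mathcal D$, (7) gives $\nabla\Phi_1=O(t^{2a-1})$, whereas

$$\partial_v\Phi_0=t^{2b}v\geqslant t^{2b}(t^{\ell-1}-t^\ell)=(1-t)\,t^{2a-2}.$$

So Lemma 5 applies.

For $t\in(0,1)$, take $x\doteq(t,t^{\ell-1},0,\sqrt t)$, $\rho\doteq t^{1-2a}$ and $\bar\lambda_1\doteq-t^{-b-1}$, with all other safeguarded multipliers equal to zero. Then $\|\bar y\|\leqslant\rho^\beta$, because $b+1\leqslant\beta(2a-1)$. The point $x$ is infeasible, it satisfies (12), and $\bar\lambda_1+\rho h_1(x)=0$. By Lemma 4,

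$$G(x,\rho,\bar y)=\rho\,t^a\,t^{a-1}(a,0,1,0)=(a,0,1,0).$$

Letting $t\downarrow0$ completes the proof. □

### 5.1 Polynomial constraints and the projected rule

For polynomials, the function $Q$ is replaced by a cancellation in the sum of squares.

*Proof of Theorem 3(c).* It is enough to treat $1/4<\beta\leqslant3/10$. Let $b$ be the least positive integer with $\beta(4b-1)>b$, and put $\zeta\doteq(\beta(4b-1)-b)/3$. The quantity $\beta(4b-1)-b$ is negative at $b=1$ and increases by $4\beta-1$ when $b$ increases by one. Hence

$$b\geqslant2,\qquad0<\zeta\leqslant(4\beta-1)/3\leqslant1/15 .$$

Consider the problem of minimizing $f(x)\doteq-2bt-\frac34u$ subject to (12) and

$$h_1\doteq2t^bv=0,\qquad h_2\doteq t^{2b}-2v^2=0,\qquad g_1\doteq z^2v^2-u^2\leqslant0 .$$

*The origin is AL-regular and not KKT.* Put

$$\Phi_0\doteq\tfrac12(h_1^2+h_2^2)=\tfrac12t^{4b}+2v^4,\qquad\Phi_1\doteq\tfrac12[g_1]_+^2 .$$

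Where $g_1>0$ we have $|u|<|zv|$, so $\nabla g_1=(0,2z^2v,-2u,2zv^2)=O(|zv|)$. Thus $\nabla\Phi_1=O(|zv|^3)=o(|\partial_v\Phi_0|)$. By Lemma 5, the origin is AL-regular and $-\nabla f(0)=(2b,0,\frac34,0)\notin K(0)$.

*Approximate stationary points.* For $\rho>0$ and $s\in\{-1,1\}$, define $x(\rho,s)=(t,v,u,z)$ by

$$t\doteq\rho^{-1/(4b-1)},\qquad z\doteq t^\zeta,\qquad v\doteq s\,\rho^{-1/3}/z,\qquad u\doteq-\tfrac12\rho^{-1/3},$$

and put $R\doteq4\rho^\beta=4t^{-b}z^{-3}$. As $\rho\to\infty$, we have $x(\rho,s)\to0$ and $t+|v|=o(z^2)$. Moreover,

$$R|v|=4t^{(b-1)/3-4\zeta}\to0,\qquad Rt^{2b-1}=4t^{b-1-3\zeta}\to0, \tag{13}$$

$$\frac{\rho z^2}R=\tfrac14t^{1-3b+5\zeta}\to\infty,\qquad\frac{\rho|h_1|}R=\tfrac12t^{2\zeta-2(b-1)/3}\to\infty. \tag{14}$$

Let $\bar y\in\mathcal Y$ be any vector with

$$\|\bar y\|_\infty\leqslant R,\qquad\bar\lambda_1=-sR. \tag{15}$$

For large $\rho$, the functions in (12) are at most $-z^2/2$ at $x(\rho,s)$. By (14), the corresponding components of $Y$ vanish. Since $g_1=\frac34\rho^{-2/3}>0$, we get

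$$G=\rho\nabla\Phi_0+\rho g_1\nabla g_1+\bar\lambda_1\nabla h_1+\bar\lambda_2\nabla h_2+\bar\mu_1\nabla g_1 .$$

The terms on the right are

$$\rho\nabla\Phi_0=(2b,\,8sz^{-3},\,0,\,0),\qquad\rho g_1\nabla g_1=\tfrac34(0,\,2sz,\,1,\,2|v|),$$

$$\bar\lambda_1\nabla h_1=\big(O(R|v|),\,-8sz^{-3},\,0,\,0\big),\qquad\bar\lambda_2\nabla h_2+\bar\mu_1\nabla g_1=O(Rt^{2b-1}+R|v|).$$

The two unbounded entries cancel. By (13), uniformly over $s$ and over $\bar y$ satisfying (15),

$$G(x(\rho,s),\rho,\bar y)\to(2b,0,\tfrac34,0)=-\nabla f(0)\quad\text{as }\rho\to\infty. \tag{16}$$

*The run.* Use the projected rule with $\mathcal B=[-4,4]^2\times[0,4]^5$, starting from any $\bar y^1\in\rho_1^\beta\mathcal B$. Put $\rho_{k+1}=\gamma\rho_k$ when the test fails, and take $x^k\doteq x(\rho_k,(-1)^k)$. The number $|h_1(x^k)|$ is positive and depends only on $\rho_k$. By (1), $\rho_k$ cannot be eventually constant. Hence $\rho_k\to\infty$ and $x^k\to0$.

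Write $R_k\doteq4\rho_k^\beta$. The sign of $h_1(x^k)$ is $(-1)^k$, so (14) gives, for all large $k$,

$$(-1)^k\big(\bar\lambda_1^k+\rho_kh_1(x^k)\big)\geqslant\rho_k|h_1(x^k)|-R_k\geqslant\gamma^\beta R_k\geqslant R_{k+1}.$$

The projection therefore yields $\bar\lambda_1^{k+1}=(-1)^kR_{k+1}$, which is (15) at iteration $k+1$. By (16), $\nabla L_{\rho_k,\bar y^k}(x^k)\to0$, and the tolerances (4) make this an instance of the algorithm. □

Our results combine into the following classification.

**Corollary 2.** *Fix $\alpha\in(0,1]$ and $\beta\geqslant0$. The methods ALGENCAN($\beta$) and CLASSICAL-EP have the same feasible limit points on every problem of a class below if, and only if, the corresponding condition holds.*

| Class of constraints | Condition |
|---|---|
| $C^{1,\alpha}$ | $\alpha=1$ and $\beta=0$ |
| Semialgebraic and $C^{1,\alpha}$ | $\alpha(1-2\beta)\geqslant1/2$ |
| Polynomial, or real analytic | $\beta\leqslant1/4$ |

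*For $\beta>0$, the same condition is necessary and sufficient for all AL-regular feasible limit points of ALGENCAN($\beta$) to be KKT points, on every problem of the class.*

*Proof.* Sufficiency follows from Theorem 1 and Corollary 1. Necessity follows from Theorem 2 when $\beta=0$, taking $\omega(d)=d^\alpha$ for the first row, and from Theorem 3 when $\beta>0$. □

## 6 Conclusions

The conjecture of [2] is false for continuously differentiable constraints, and true when their gradients are locally Lipschitz. In the latter case the AL-AKKT condition reduces to $-\nabla f(x^*)\in P(x^*)$. No rule for choosing bounded safeguarded multipliers can then enlarge or reduce the set of feasible points that the method is able to reach.

For growing safeguards, the results give a criterion for choosing the exponent. On problems with polynomial or analytic constraints, the elastic method of [7] retains the characterization of limit points and the constraint qualification of [2] when $\beta\leqslant1/4$. For larger exponents both guarantees can fail.

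Two questions are not settled here. The constraints in Theorem 3(a) are only $C^{1,1}$, and we do not know whether some growth of the safeguards is harmless for all $C^\infty$ constraints. Also, our runs may use any approximate stationary points of the subproblems, so a specific subproblem solver may reach fewer points.
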